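\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title[Network Spillovers under Distance Decay]{Network Spillovers under Distance Decay: The Limits of Low-Rank plus Sparse Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Low-rank plus sparse regularization has been used to denoise inverse squared distance matrices before estimating spillovers. This paper determines how close a distance-decay matrix is to having that structure. For $n$ evenly spread units, the best approximation with rank $r$ and $s$ further links per row has average row-sum error of exact order $\mu$ and spectral error of exact order $\mu/\sqrt s$. Here $\mu$ is the weight that a unit places on the neighbors ranked between $s$ and $n/r$. The result holds for every dimension, every decay exponent and all $rs\le cn$, without incoherence or boundedness conditions. For inverse squared distance in the plane, with $r=n^a$ and $s=n^b$, the first error converges to $(1-a-b)_+$. Under Gaussian measurement error of size $n^{-b}$, $0<b<1/2$, denoising this network and renormalizing its rows multiplies the estimated spillover by $b$ in the limit. The discarded links can nevertheless be recovered. We give an estimator that uses no locations and is consistent for the network, the spillover and the Leontief inverse whenever the noise is $o((\log n)^{-3/2})$. This threshold is sharp for recovering the network.
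\end{abstract}

\maketitle

\noindent Keywords: spatial weights, measurement error, matrix rigidity, Leontief inverse, distance decay

\section{Introduction}

Estimates of spillovers between regions inform the design of local policy, and they depend on the weight matrix that records who affects whom. Links between regions are seldom observed, so this matrix is often built from geography. Weights fall with a power of distance and are normalized to sum to one in each row \citep{LP09}. The inverse square is a common choice; see, for example, \citet{EK07}.

Recent work differs in how it treats errors in the weight matrix. One approach gives conditions under which they can be ignored \citep{LQT24}. Another removes them by restricting the latent network. \citet{HL26} use low rank, and \citet{LPW26} use low rank plus sparsity, building on the literature on matrix decomposition \citep{CLMW11,CSPW11,ANW12}. In the second model, strong links form the sparse component and pervasive weak links form the low-rank component. Both spillover applications in \citet{LPW26} apply this decomposition to a row-normalized inverse squared distance matrix.

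We ask whether such a matrix has this structure and, if not, how much of it must be discarded. A positive answer looks plausible, since each region has a few close neighbors and its ties to distant regions vary smoothly. However, the two components leave a gap. With $s$ entries per row, the sparse component reaches the $s$th nearest neighbor. With rank $r$, the low-rank component starts at about the $(n/r)$th. Our main theoretical result is that no choice of the components, however ill-conditioned, closes this gap. We obtain the order of the best approximation error in two norms for every power law. For the inverse square in the plane we also obtain the limiting constant in the row-sum loss.

We then turn to estimation. When the latent network follows the inverse square law, we derive the probability limit of the plug-in procedure of \citet{LPW26}. It understates total influence, by an amount determined by the threshold. We propose an alternative that uses the strong links to decide which weak links to average. It is consistent up to the noise level at which every estimator of the network fails.

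The closest earlier results treat the two components separately or concern exact decompositions. \citet{SH12} approximate spatial covariances by low-rank plus sparse matrices, and \citet{St14} shows limitations of low rank alone. For attention matrices, \citet{Ch21} prove upper bounds for the sum and lower bounds for each component alone, and \citet{SZT26} study low-rank approximation in a row-wise $\ell_1$ loss. Matrix rigidity \citep{Va77,Fr93} asks when an exact decomposition is impossible, whereas we need the size of the residual. The difficulty is that the components may diverge while their sum stays bounded \citep{TTV19}. To our knowledge, matching upper and lower bounds for the sum were not available for power-law weights.

Several ingredients are borrowed. Our lower bounds use a variant of the structural theorem of \citet{CWW19}, which we prove without logarithmic losses by means of volumetric spanners \citep{BMV23}. The upper bounds combine the usual near-field and far-field splitting \citep{GR87} with a discrepancy theorem of \citet{KLS20}. The factor $s^{-1/2}$ is familiar from graph sparsification without a low-rank component \citep{BSS12,ST18}. The special role of the inverse square in the plane, which gives equal weight to all scales, was emphasized by \citet{Kl00}. Our estimator combines graph distances \citep{ACPV21}, well-separated pairs \citep{CK95} and neighborhood averaging \citep{ZLZ17}.

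Section~\ref{sec:mot} formulates the question, and Section~\ref{sec:meth} describes the model and the estimators. Section~\ref{sec:theory} states the assumptions and results. Section~\ref{sec:app} relates them to existing empirical findings, and Section~\ref{sec:con} concludes. The appendices contain the algorithms and all proofs.

\section{Motivation}\label{sec:mot}

Units $i=1,\dots,n$ have locations $x_i\in\mathbb R^d$ and pairwise distances $D_{ij}=\|x_i-x_j\|_2$. For a decay exponent $\alpha>0$, the distance-decay network is
\begin{equation}\label{eq:W0}
W_{0,ij}=\frac{D_{ij}^{-\alpha}}{Z_i}\quad(i\ne j),\qquad W_{0,ii}=0,\qquad Z_i=\sum_{j\ne i}D_{ij}^{-\alpha}.
\end{equation}
For integers $r,s\ge1$, let $\mathcal M(r,s)$ be the set of matrices $L+S$ such that $\rank L\le r$ and $S$ has at most $s$ nonzero entries in each row. The signs and sizes of the entries are unrestricted. The support of $S$ need not respect geography and may include the dense columns of dominant units. With $|A|_{1,1}=\sum_{i,j}|A_{ij}|$ and $\|A\|_2$ the spectral norm, define
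\[
\mathcal E_1(r,s)=\inf_{A\in\mathcal M(r,s)}\frac1n|W_0-A|_{1,1},
\qquad
\mathcal E_2(r,s)=\inf_{A\in\mathcal M(r,s)}\|W_0-A\|_2 .
\]
The first loss equals one at $A=0$, so it can be read as the share of the network that is lost.

These quantities have two interpretations. If \eqref{eq:W0} is the latent network, they bound from below the error of every estimator with values in $\mathcal M(r,s)$. If \eqref{eq:W0} is the observed matrix, as in \citet{LPW26}, they give the least measurement error that must be postulated for the latent network to lie in $\mathcal M(r,s)$.

\subsection{Why links of intermediate strength matter}

When units are evenly spread, the $l$th nearest neighbor is at a distance of order $l^{1/d}$. Its weight is therefore proportional to $l^{-\alpha/d}$, up to constants. A natural approximation keeps the $s$ nearest neighbors and aggregates the others into $r$ districts of $n/r$ units each. It misrepresents the neighbors ranked between $s$ and $n/r$, whose total weight is of order
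\begin{equation}\label{eq:mu}
\mu_n(r,s)=\frac{H(s,n/r)}{H(1,n)},\qquad H(u,u')=\int_u^{u'}l^{-\alpha/d}\,dl .
\end{equation}
If $\alpha>d$, the weight is concentrated on the closest neighbors, and if $\alpha<d$ it is concentrated on distant ones. If $\alpha=d$, each doubling of the rank $l$ adds about the same weight, so almost all of it lies in between. We call this the \emph{gravity} case. It includes the inverse square in the plane.

\section{Methodology}\label{sec:meth}

\subsection{Estimation}

The approximation results require no statistical model. For the estimation results we take
\begin{equation}\label{eq:model}
Y_t=\lambda_0W_0Y_t+X_t\beta_0+\varepsilon_t,\quad t=1,\dots,T,\qquad W=W_0+E,
\end{equation}
with a single covariate $X_t\in\mathbb R^n$. The researcher observes $W$ and $\{Y_t,X_t\}$. We do not assume that the locations are observed, so distance may be economic as well as geographic.

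For a working matrix $V$, let $\widehat\lambda(V)$ be the coefficient on $VY_t$ in the instrumental variables regression of $Y_t$ on $(VY_t,X_t)$ with instruments $(VX_t,X_t)$, as in \citet{KP98}. The Leontief inverse $B_0=(I_n-\lambda_0W_0)^{-1}$ is estimated by $\widehat B(V)=(I_n-\widehat\lambda(V)V)^{-1}$. The total influence of a unit is its column sum in $B_0$, and average total influence is $n^{-1}\one^\top B_0\one=1/(1-\lambda_0)$.

\subsection{The plug-in estimator and the pooling estimator}

The plug-in estimator of \citet{LPW26} uses the matrix $\widehat W$ from Algorithm~\ref{alg:seq}. This algorithm soft-thresholds the entries of $W$ at $\tau_n$ and then soft-thresholds the singular values of the remainder at $\nu_n$. In their applications the result is row-normalized before estimation. We write $\overline W$ for the normalized matrix.

Our pooling estimator uses the matrix $W^\star$ from Algorithm~\ref{alg:pool}. Links that stand out from the noise form a graph, and path length $\rho$ in this graph serves as a rough measure of distance. To estimate the link between $i$ and $j$, we average $W$ over all pairs of units that lie within $h_n\rho(i,j)$ steps of $i$ and of $j$, respectively. Weaker links are thus averaged over more entries. In the gravity case, the noise in the average falls with distance at the same rate as the link itself.

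\section{Asymptotic theory}\label{sec:theory}

We write $\|A\|_1$ and $\|A\|_\infty$ for the largest absolute column and row sums, and $\|A\|_{\max}$ for the largest absolute entry. The $l$th largest absolute entry in row $i$ is $|A|_{i,(l)}$. Constants $c,C>0$ may change between lines but never depend on $n$, $r$, $s$ or $T$. The relation $\asymp$ denotes equality up to such constants. Limits are taken as $n\to\infty$, with $T\ge1$ arbitrary.

We begin with a finite-sample bound that applies to every matrix.

\begin{proposition}[Intermediate links are lost]\label{prop:mid}
Let $A\in\mathbb R^{n\times n}$ and $s<k\le n$. Every $A'\in\mathcal M(r,s)$ satisfies
\[
|A-A'|_{1,1}\ \ge\ \sum_{i=1}^n\sum_{l=s+1}^{k}|A|_{i,(l)}-4rk\|A\|_1 .
\]
\end{proposition}

The bound can be computed by sorting the rows of $A$. When column sums are bounded and $k=o(n/r)$, the last term is $o(n)$. The error is then at least the full weight of the links ranked between $s$ and $k$, up to a vanishing share.

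\begin{assumption}[Locations]\label{as:loc}
The locations lie in $[0,m)^d$, where $m=n^{1/d}$. For fixed $c_0\in(0,1]$ and $C_0<\infty$:
\begin{enumerate}
\item[(i)] $D_{ij}\ge c_0$ for all $i\ne j$;
\item[(ii)] every point of $[0,m)^d$ is within distance $C_0$ of some $x_i$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:loc} allows irregular locations whose density varies by bounded factors. The choice of $m$ only fixes the unit of length, to which \eqref{eq:W0} is invariant.

\begin{theorem}[Best low-rank plus sparse approximation]\label{thm:rates}
Suppose Assumption~\ref{as:loc} holds and $\alpha>0$. There is $c_1>0$ such that the following hold whenever $rs\le c_1n$. All constants depend only on $(d,\alpha,c_0,C_0)$.

\noindent\textbf{(a) Row-sum error.} $\mathcal E_1(r,s)\asymp\mu_n(r,s)$.

\noindent\textbf{(b) Spectral error.} $\mathcal E_2(r,s)\asymp\mu_n(r,s)/\sqrt s$.

\noindent\textbf{(c) Joint bound.} If also $rs^2\le n$, then every $A\in\mathcal M(r,s)$ satisfies
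\[
\|W_0-A\|_2+s\|W_0-A\|_{\max}\ge c\,\mu_n(r,s).
\]
The upper bounds are attained with a zero diagonal and with at most $s$ nonzero entries in each row and each column of $S$.
\end{theorem}

Evaluating \eqref{eq:mu} gives the following orders.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\alpha<d$ & $\alpha=d$ & $\alpha>d$\\
\midrule
$\mathcal E_1(r,s)$ & $r^{\alpha/d-1}$ & $\dfrac{\log(n/(rs))}{\log n}$ & $s^{1-\alpha/d}$\\[3mm]
$\mathcal E_2(r,s)$ & $r^{\alpha/d-1}s^{-1/2}$ & $\dfrac{\log(n/(rs))}{\sqrt s\,\log n}$ & $s^{1/2-\alpha/d}$\\
\bottomrule
\end{tabular}
\end{center}
For $\alpha\ne d$, combining the two components improves the row-sum error by at most a constant factor over the better of them. In the gravity case, the row-sum error vanishes only if $rs\ge n^{1-o(1)}$, so the number of parameters $n(r+s)$ must be at least $n^{3/2-o(1)}$.

The spectral error does vanish as $s\to\infty$. The construction achieves this by inflating a few intermediate links so that they stand in for the others. Part (c) shows that entrywise errors of order $\mu_n/s$ are a necessary price for the gain.

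Exact constants require a uniform density.

\begin{assumption}[Gravity network]\label{as:grav}
Assumption~\ref{as:loc}(i) holds, $\alpha=d$, $m$ is an integer, and each of the $n$ unit cells of $[0,m)^d$ contains exactly one location.
\end{assumption}

The positions within cells and the labeling of the units are arbitrary. Assumption~\ref{as:loc}(ii) then holds with $C_0=\sqrt d$.

\begin{theorem}[The share of a gravity network that is lost]\label{thm:grav}
Suppose Assumption~\ref{as:grav} holds, $r=n^{a+o(1)}$ and $s=n^{b+o(1)}$, with $a,b\in[0,1]$.

\noindent\textbf{(a) The network.} $\mathcal E_1(r,s)\to(1-a-b)_+$.

\noindent\textbf{(b) The Leontief inverse.} Let $\lambda_0\in(0,1)$ and $b=0$. Every sequence $A_n\in\mathcal M(r,s)$ with $\sup_n\|A_n\|_\infty<1$ satisfies
\[
\liminf_{n\to\infty}\frac1n\big|(I_n-A_n)^{-1}-B_0\big|_{1,1}\ge\frac{(1-a)\lambda_0}{1-(1-a)\lambda_0}.
\]
\end{theorem}

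\citet{LPW26} assume $s=o(\sqrt n)$. With bounded rank, part (a) then shows that asymptotically at least half of a gravity matrix must be classified as measurement error.

In part (b), $A_n$ absorbs the spillover coefficient, so the bound allows that coefficient to be refitted. At $a=0$ the bound is $\lambda_0/(1-\lambda_0)$, which is exactly the error of $A_n=0$. Hence, in this loss, no stable model of subpolynomial rank and sparsity predicts where a shock lands better than the model with no spillovers. Such a model may still reproduce aggregate multipliers.

We now impose conditions on \eqref{eq:model}.

\begin{assumption}[Noise]\label{as:noise}
$E_{ii}=0$, and the off-diagonal entries of $E$ are independent $\mathcal N(0,\sigma_n^2)$ variables.
\end{assumption}

\begin{assumption}[Outcome equation]\label{as:out}
The parameters $\lambda_0\in(0,1)$ and $\beta_0\ne0$ are fixed. The $X_{it}$ are i.i.d.\ from a fixed law with mean zero, variance one and finite fourth moment. The $\varepsilon_{it}$ are i.i.d.\ from a fixed law with mean zero and finite variance. The arrays $X$, $\varepsilon$ and $E$ are independent.
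\end{assumption}

Assumption~\ref{as:noise} is the dense Gaussian design of \citet[Example 2]{LPW26}. Unlike them, we take the measurement error to be exogenous.

\begin{theorem}[Limit of the plug-in estimator]\label{thm:plug}
Suppose Assumptions~\ref{as:grav}--\ref{as:out} hold. Let $\tau_n=n^{-b+o(1)}$ with $0<b<1$, and suppose $\tau_n\ge3\sigma_n\sqrt{\log n}$, $\nu_n\ge3\sigma_n\sqrt n$ and $\nu_n\to\infty$.

\noindent\textbf{(a) The network.} $\widehat L=0$ with probability approaching one, and $n^{-1}|\widehat W-W_0|_{1,1}\to_p1-b$.

\noindent\textbf{(b) The spillover.} $\widehat\lambda(\widehat W)\to_p\lambda_0$, whereas $\widehat\lambda(\overline W)\to_pb\lambda_0$.

\noindent\textbf{(c) Total influence.} For both $V=\widehat W$ and $V=\overline W$,
\[
n^{-1}\one^\top\widehat B(V)\one\to_p\frac1{1-b\lambda_0}.
\]
\end{theorem}

If $\sigma_n=n^{-b}$ with $0<b<1/2$, the conditions hold for the penalties that \citet{LPW26} prescribe when the low-rank component is fully dense or absent. They also allow $\sigma_n=0$. The theorem does not contradict their results, because a gravity network violates their Assumption~1.

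Part (b) shows that a consistent coefficient is no evidence that the network was preserved. The regression is governed by squared weights, which are concentrated on the nearest neighbors. The multiplier is governed by the weights themselves.

The next result shows that the lost links can be recovered at far higher noise levels.

\begin{theorem}[Performance of the pooling estimator]\label{thm:pool}
Suppose Assumptions~\ref{as:grav} and~\ref{as:noise} hold, and let $\zeta_n=\sigma_n(\log n)^{3/2}$.

\noindent\textbf{(a) Consistency.} Suppose $\zeta_n\to0$, and choose $h_n\to0$ with $\zeta_nh_n^{-d-1}\to0$. Then $n^{-1}|W^\star-W_0|_{1,1}\to_p0$. If Assumption~\ref{as:out} also holds, then
\[
\widehat\lambda(W^\star)\to_p\lambda_0,\qquad n^{-1}|\widehat B(W^\star)-B_0|_{1,1}\to_p0 .
\]

\noindent\textbf{(b) Impossibility.} If $\zeta_n\to\infty$, then
\[
\inf_{\widetilde W}\ \sup_{W_0}\ n^{-1}\E|\widetilde W-W_0|_{1,1}\to1 .
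\]
The infimum is over all measurable functions of $W$, and the supremum is over all networks satisfying Assumption~\ref{as:grav}.
\end{theorem}

Part (a) holds along every sequence of admissible locations, and it allows $\|E\|_2$ to be as large as $n^{1/2-o(1)}$. By part (b), above the threshold no estimator based on $W$ improves on the zero matrix in the worst case.

\section{Implications for Empirical Applications}\label{sec:app}

In the tax competition application of \citet{LPW26}, denoising the inverse squared distance matrix of 48 states returns a zero low-rank component and 90 links. After row normalization, the estimated spillover without contextual effects falls from $0.505$ to $0.220$, a ratio of $0.44$. The four largest column sums that they report retain between $41\%$ and $45\%$ of their raw values. They interpret the larger raw estimates as a likely effect of measurement error.

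Theorem~\ref{thm:plug} suggests a second explanation. Even if the inverse square law is exactly right, thresholding and renormalizing multiplies the estimate by the share of weight retained. We cannot decide between the two explanations. Their sample is small, their instruments and tuning differ from ours, four column sums do not determine the retained share, and we have not re-estimated their model. The comparison does suggest reporting the retained share, together with the estimate obtained before renormalization.

\section{Conclusions}\label{sec:con}

This paper determines how well low-rank plus sparse matrices approximate distance-decay networks. The error is governed by the links that are too numerous for the sparse component and too local for the low-rank one. Under the inverse square law in the plane, these links carry a fixed share of the weight unless $rs$ is nearly $n$, and discarding them biases estimates of total influence. Averaging over neighborhoods that grow with distance recovers them up to the sharp noise threshold. The estimation results assume the gravity exponent, a uniform density and exogenous Gaussian errors. We have not treated other designs.

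\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2012)]{ANW12} Agarwal, A., Negahban, S., and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. \emph{Annals of Statistics}, 40.
\bibitem[Arias-Castro et al.(2021)]{ACPV21} Arias-Castro, E., Channarond, A., Pelletier, B., and Verzelen, N. (2021). On the estimation of latent distances using graph distances. \emph{Electronic Journal of Statistics}, 15.
\bibitem[Batson et al.(2012)]{BSS12} Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41.
\bibitem[Bhaskara et al.(2023)]{BMV23} Bhaskara, A., Mahabadi, S., and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. In \emph{NeurIPS}.
\bibitem[Callahan and Kosaraju(1995)]{CK95} Callahan, P. B. and Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{Journal of the ACM}, 42.
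\bibitem[Cand\`es et al.(2011)]{CLMW11} Cand\`es, E. J., Li, X., Ma, Y., and Wright, J. (2011). Robust principal component analysis? \emph{Journal of the ACM}, 58.
\bibitem[Chandrasekaran et al.(2011)]{CSPW11} Chandrasekaran, V., Sanghavi, S., Parrilo, P. A., and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM Journal on Optimization}, 21.
\bibitem[Chen et al.(2021)]{Ch21} Chen, B., Dao, T., Winsor, E., Song, Z., Rudra, A., and R\'e, C. (2021). Scatterbrain: Unifying sparse and low-rank attention approximation. arXiv:2110.15343.
\bibitem[Clarkson et al.(2019)]{CWW19} Clarkson, K. L., Wang, R., and Woodruff, D. P. (2019). Dimensionality reduction for Tukey regression. arXiv:1905.05376.
\bibitem[Ertur and Koch(2007)]{EK07} Ertur, C. and Koch, W. (2007). Growth, technological interdependence and spatial externalities: Theory and evidence. \emph{Journal of Applied Econometrics}, 22.
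\bibitem[Friedman(1993)]{Fr93} Friedman, J. (1993). A note on matrix rigidity. \emph{Combinatorica}, 13.
\bibitem[Greengard and Rokhlin(1987)]{GR87} Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. \emph{Journal of Computational Physics}, 73.
\bibitem[Hayes and Levin(2026)]{HL26} Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.
\bibitem[Kelejian and Prucha(1998)]{KP98} Kelejian, H. H. and Prucha, I. R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. \emph{Journal of Real Estate Finance and Economics}, 17.
\bibitem[Kleinberg(2000)]{Kl00} Kleinberg, J. M. (2000). Navigation in a small world. \emph{Nature}, 406.
\bibitem[Kyng et al.(2020)]{KLS20} Kyng, R., Luh, K., and Song, Z. (2020). Four deviations suffice for rank 1 matrices. \emph{Advances in Mathematics}, 375.
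\bibitem[LeSage and Pace(2009)]{LP09} LeSage, J. and Pace, R. K. (2009). \emph{Introduction to Spatial Econometrics}. CRC Press.
\bibitem[Lewbel et al.(2024)]{LQT24} Lewbel, A., Qu, X., and Tang, X. (2024). Ignoring measurement errors in social networks. \emph{Econometrics Journal}, 27.
\bibitem[Li et al.(2026)]{LPW26} Li, Y., de Paula, \'A., and Wang, W. (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.
\bibitem[Sang and Huang(2012)]{SH12} Sang, H. and Huang, J. Z. (2012). A full scale approximation of covariance functions for large spatial data sets. \emph{Journal of the Royal Statistical Society B}, 74.
\bibitem[Srivastava and Trevisan(2018)]{ST18} Srivastava, N. and Trevisan, L. (2018). An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In \emph{SODA}.
\bibitem[Stein(2014)]{St14} Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. \emph{Spatial Statistics}, 8.
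\bibitem[Sui et al.(2026)]{SZT26} Sui, Y., Zhang, J., and Tang, Y. (2026). Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.
\bibitem[Tanner et al.(2019)]{TTV19} Tanner, J., Thompson, A., and Vary, S. (2019). Matrix rigidity and the ill-posedness of robust PCA and matrix completion. \emph{SIAM Journal on Mathematics of Data Science}, 1.
\bibitem[Valiant(1977)]{Va77} Valiant, L. G. (1977). Graph-theoretic arguments in low-level complexity. In \emph{Mathematical Foundations of Computer Science}.
\bibitem[Zhang et al.(2017)]{ZLZ17} Zhang, Y., Levina, E., and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 104.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Algorithms}

\begin{algo}[Sequential denoising of \citealp{LPW26}]\label{alg:seq}
The inputs are $W$, $\tau_n$ and $\nu_n$.
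\begin{enumerate}
\item Set $\widetilde S_{ij}=\sign(W_{ij})(|W_{ij}|-\tau_n)_+$.
\item Obtain $\widehat L$ from $W-\widetilde S$ by replacing each singular value $z$ with $(z-\nu_n)_+$.
\item Return $\widehat W$, the matrix $\widehat L+\widetilde S$ with its diagonal set to zero.
\end{enumerate}
\end{algo}

\begin{algo}[Pooling]\label{alg:pool}
The inputs are $W$ and $h_n\in(0,1/2)$.
\begin{enumerate}
\item Join $i$ and $j$ if $\max\{W_{ij},W_{ji}\}>h_n/\log n$. Let $\rho$ be the path distance in this graph.
\item For $i\ne j$, set $N_{ij}=\{i':\rho(i,i')\le h_n\rho(i,j)\}$ and
\[
\check W_{ij}=\frac1{|N_{ij}||N_{ji}|}\sum_{i'\in N_{ij}}\sum_{j'\in N_{ji}}W_{i'j'},\qquad \check W_{ii}=0 .
\]
\item Return $W^\star$, obtained by dividing each row of $\check W$ by its sum.
\end{enumerate}
If the graph is disconnected or a row sum is not positive, return the zero matrix.
\end{algo}

\section{Proofs of main results}

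\subsection{Notation}

Put $\kappa=\alpha/d$, $v_{ij}=D_{ij}^d$ and $Z=H(1,n)$. For a set $\Omega$ of pairs, let $\Omega_i=\{j:(i,j)\in\Omega\}$, and let $A_\Omega$ equal $A$ on $\Omega$ and zero elsewhere. Cubes are half-open and parallel to the axes, and $\|\cdot\|_F$ is the Frobenius norm.

Under Assumption~\ref{as:loc}, a comparison of volumes shows that at most $Cz^d$ other units lie within distance $z$ of a unit. It also shows that every subcube of side $z\ge C$ contains $\asymp z^d$ units. Hence, for any subcube $Q\subseteq[0,m)^d$ containing $x_i$,
\begin{equation}\label{eq:count}
v_{ij}\asymp l\quad\text{if $j$ is the $l$th nearest neighbor of $i$ among the units in $Q$.}
\end{equation}
It follows that $Z_i\asymp Z$ and $W_{0,ij}\asymp v_{ij}^{-\kappa}/Z$. Since $Z_i(W_0^p)_{ij}=Z_j(W_0^p)_{ji}$, we have $\|W_0^p\|_1\le C$ uniformly in $p$. Thus $\|W_0\|_2$, $\|B_0\|_1$, $\|B_0\|_\infty$ and $\|B_0\|_2$ are bounded.

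For $u'\ge2u$, the integral $H(u,u')$ is of order $u'^{1-\kappa}$, $\log(u'/u)$ or $u^{1-\kappa}$, according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. Within this range, changing $u$ or $u'$ by a bounded factor changes $H$ by a bounded factor. With $\eta=\min\{\kappa,1/2\}$, the same formulas give
\begin{equation}\label{eq:H}
u^{1-\kappa}+u'^{1-\kappa}\le CH(u,u'),\qquad H(u,\delta u')\ge c\,\delta^{1-\eta}H(u,u')\quad\text{if }2u/u'\le\delta\le1 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:mid}}

The first lemma controls a low-rank matrix at positions where the sparse component could cancel it.

\begin{lemma}\label{lem:hub}
Let $\mathcal V\subseteq\mathbb R^n$ be a subspace of dimension at most $r$, and let $K\ge1$ be an integer. There is a set $J$ of at most $2rK$ coordinates with the following property. For every $y\in\mathcal V$, every set $F$ with $|F|<K$, and $p\in\{1,2\}$,
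\[
\max_{j\notin J}|y_j|^p\le\frac1{K-|F|}\sum_{l\in J\setminus F}|y_l|^p .
\]
\end{lemma}

\begin{proof}
If $n\le2rK$, let $J$ contain all coordinates. Otherwise, write the elements of $\mathcal V$ as $y_j=a_j^\top z$, with fixed $a_j\in\mathbb R^r$ and $z\in\mathbb R^r$. We claim that every set $I$ of more than $2r$ coordinates has a subset $G$ of size $2r$ such that
\begin{equation}\label{eq:span}
y_j^2\le\sum_{l\in G}y_l^2\qquad\text{for all }y\in\mathcal V,\ j\in I\setminus G .
\end{equation}
Work in the span of $\{a_j:j\in I\}$, of dimension $r'\le r$. The case $r'=0$ is trivial. Otherwise choose $G$ to maximize the determinant of $\Sigma_G=\sum_{l\in G}a_la_l^\top$ on this span. The maximum is positive. For $j\in I\setminus G$ and $G^+=G\cup\{j\}$, the Cauchy--Binet formula gives
\[
(2r+1-r')\det\Sigma_{G^+}=\sum_{l\in G^+}\det\Sigma_{G^+\setminus\{l\}}\le(2r+1)\det\Sigma_G .
\]
As $\det\Sigma_{G^+}=(1+a_j^\top\Sigma_G^{-1}a_j)\det\Sigma_G$, we obtain $a_j^\top\Sigma_G^{-1}a_j\le1$. The Cauchy--Schwarz inequality now yields \eqref{eq:span}.

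Apply the claim $K$ times, each time to the coordinates not yet selected. Let $J$ be the union of the resulting disjoint sets $G_1,\dots,G_K$. For $j\notin J$ and each $e\le K$, we have $|y_j|^p\le\sum_{l\in G_e}|y_l|^p$. At least $K-|F|$ of these sets avoid $F$, and summing over them proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mid}]
Write $A=L+S+R$ with $A'=L+S$, and let $\Omega$ be the support of $S$. Apply Lemma~\ref{lem:hub} to the row space of $L$ with $K=2k$, so that $|J|\le4rk$.

Let $G_i$ index the $k-s$ largest absolute entries of row $i$ of $A$ outside $\Omega_i$. Their sum is at least $\sum_{l=s+1}^k|A|_{i,(l)}$. Take $F=\Omega_i\cup G_i$, so that $|F|\le k$. Since $L=A-R$ outside $\Omega$, the lemma with $p=1$ gives
\[
\sum_{j\in G_i\setminus J}|L_{ij}|\le\sum_{l\in J\setminus F}|L_{il}|\le\sum_{l\in J\setminus G_i}|A_{il}|+\sum_{l\in J}|R_{il}| .
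\]
On $G_i\setminus J$ we have $|A_{ij}|\le|L_{ij}|+|R_{ij}|$. Adding the terms in $G_i\cap J$, we obtain
\[
\sum_{j\in G_i}|A_{ij}|\le\sum_{j=1}^n|R_{ij}|+\sum_{l\in J}|A_{il}| .
\]
Sum over $i$. The last term contributes at most $|J|\,\|A\|_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}

Write $q=n/r$ and $\mu=\mu_n(r,s)=H(s,q)/Z$.

\begin{lemma}\label{lem:split}
Suppose Assumption~\ref{as:loc} holds and $q\ge2s$. There are a constant $c_2\in(0,1]$ and a decomposition $W_0=L_1+S_1+M$ such that:
\begin{enumerate}
\item[(i)] $\rank L_1\le r$, and $L_{1,ij}=0$ whenever $v_{ij}\le q$;
\item[(ii)] $S_1$ is the restriction of $W_0$ to the pairs with $v_{ij}\le c_2s$, and it has at most $s$ nonzero entries in each row and column;
\item[(iii)] $|M_{ij}|\le CZ^{-1}v_{ij}^{-\kappa}\min\{1,q/v_{ij}\}$ for $i\ne j$;
\item[(iv)] $\|M\|_1+\|M\|_\infty+s\|M\|_{\max}\le C\mu$.
\end{enumerate}
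\end{lemma}

\begin{proof}
Part (ii) follows from \eqref{eq:count} when $c_2$ is small. Let $n_d=\binom{2d}{d}$ be the dimension of the space of polynomials of degree at most $d$ on $\mathbb R^d$. If $r<n_d$, take $L_1=0$. Then (iii) holds because $v_{ij}\le Cq$ for all pairs.

Otherwise, divide $[0,m)^d$ into $\lfloor(r/n_d)^{1/d}\rfloor^d$ equal cubes. Their side $\ell$ satisfies $q\le\ell^d\le Cq$. Suppose $x_j$ lies in the cube with center $z$. If $\|x_i-z\|_2<3\sqrt d\,\ell$, set $L_{1,ij}=0$; for these pairs $v_{ij}\le Cq$. For the remaining pairs, let $Z_iL_{1,ij}$ be the Taylor polynomial of degree $d$ of $y\mapsto\|x_i-y\|_2^{-\alpha}$ around $z$, evaluated at $x_j$. These pairs have $v_{ij}>q$, and the Taylor remainder is at most $CD_{ij}^{-\alpha}(\ell/D_{ij})^{d+1}$. Each cube contributes at most $n_d$ to the rank. This proves (i) and (iii).

The matrix $M$ vanishes where $v_{ij}\le c_2s$. By (iii), \eqref{eq:count} and \eqref{eq:H}, each absolute row or column sum is at most
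\[
\frac CZ\sum_{l\ge cs}l^{-\kappa}\min\{1,q/l\}\le\frac CZ\big(s^{1-\kappa}+H(s,q)+q^{1-\kappa}\big)\le C\mu .
\]
Finally, $\|M\|_{\max}\le Cs^{-\kappa}/Z\le C\mu/s$.
\end{proof}

\begin{lemma}[\citealp{KLS20}]\label{lem:KLS}
Let $\xi_1,\dots,\xi_N$ be independent real random variables with finite support, and let $u_1,\dots,u_N$ be vectors of the same dimension. There are values $\xi_e^*$ in the support of $\xi_e$ such that
\[
\Big\|\sum_e(\E\xi_e-\xi_e^*)u_eu_e^\top\Big\|_2\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\Big\|_2^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
\textbf{Step 1: upper bounds.}
Lemma~\ref{lem:split}(iv) gives the upper bound in (a). Since $\|M\|_2^2\le\|M\|_1\|M\|_\infty$, it also gives the upper bound in (b) for $s<10$.

For $s\ge10$, apply Lemma~\ref{lem:split} with $s'=\lfloor s/10\rfloor$ in place of $s$. Choose $\bar\mu\le C\mu$ that bounds $\|M\|_1$, $\|M\|_\infty$ and $s'\|M\|_{\max}$. For each pair with $M_{ij}\ne0$, let $\xi_{ij}\in\{0,\bar\mu/s'\}$ have mean $|M_{ij}|$. Let $u_{ij}\in\mathbb R^{2n}$ have entry $1$ in position $i$, entry $\sign(M_{ij})$ in position $n+j$, and zeros elsewhere. Then
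\[
\sum\operatorname{Var}(\xi_{ij})(u_{ij}u_{ij}^\top)^2\preceq\frac{2\bar\mu}{s'}\sum|M_{ij}|u_{ij}u_{ij}^\top\preceq\frac{4\bar\mu^2}{s'}I_{2n}.
\]
By Lemma~\ref{lem:KLS}, the matrix $\sum(|M_{ij}|-\xi_{ij}^*)u_{ij}u_{ij}^\top$ has norm at most $8\bar\mu/\sqrt{s'}$ for some $\xi^*$. Its off-diagonal block is $M-S_2$, where $S_{2,ij}=\sign(M_{ij})\xi_{ij}^*$. Its diagonal entries show that every absolute row and column sum of $S_2$ is at most $9\bar\mu$. Hence $S_2$ has at most $9s'$ nonzero entries in each row and column. The matrix $L_1+S_1+S_2$ lies in $\mathcal M(r,s)$, has a zero diagonal, and is within $C\mu/\sqrt s$ of $W_0$.

\medskip\noindent\textbf{Step 2: reduction.}
Now let $W_0=L+S+R$ with $L+S\in\mathcal M(r,s)$, and take $L_1,S_1,M$ from Lemma~\ref{lem:split} with parameters $(r,s)$. Put $L'=L-L_1$, and let $\Omega$ be the union of the supports of $S$ and $S_1$. Then
\begin{equation}\label{eq:red}
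\rank L'\le2r,\qquad|\Omega_i|\le2s,\qquad M=L'+R\ \text{ outside }\Omega .
\end{equation}
Below we first fix a small $\delta>0$ and then choose $c_1$ small in terms of $\delta$. In particular, $\delta q/s\ge\delta/c_1$ is as large as needed. Until $\delta$ is fixed, the constants $c,C$ do not depend on it.

\medskip\noindent\textbf{Step 3: lower bound in (a).}
Let $k=\lfloor\delta q\rfloor$. By \eqref{eq:count}, the neighbors of $i$ ranked $s+1,\dots,k$ have $v_{ij}\le q$ when $\delta$ is small. They also lie outside the support of $S_1$, so $M_{ij}=W_{0,ij}$ for these neighbors. Therefore, by \eqref{eq:H},
\[
\sum_{l=2s+1}^k|M|_{i,(l)}\ge\frac cZ\sum_{l=3s+1}^kl^{-\kappa}\ge c\,\delta^{1-\eta}\mu .
\]
Proposition~\ref{prop:mid}, applied to $M$ with rank $2r$ and sparsity $2s$, gives
\[
n^{-1}|R|_{1,1}\ge(c\,\delta^{1-\eta}-C\delta)\mu .
\]
The factor in parentheses is positive for small $\delta$.

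\medskip\noindent\textbf{Step 4: lower bounds in (b) and (c).}
Divide $[0,m)^d$ into $N=\lceil(r/\delta)^{1/d}\rceil^d$ equal cubes, and now put $k=n/N\asymp\delta q$. Each cube $Q$ contains $n_Q\asymp k$ units. Let $P$ be the orthogonal projection that averages within cubes, so that $P_{ij}=1/n_Q$ if $x_i,x_j\in Q$, and $P_{ij}=0$ otherwise.

Apply Lemma~\ref{lem:hub} to the row space of $L'$ with $K=4s$, so that $|J|\le16rs$. Let $\Gamma$ be the diagonal matrix with $\Gamma_{jj}=\mathbb I\{j\notin J\}$. By \eqref{eq:red},
\begin{equation}\label{eq:Mbar}
\overline M:=M_{\Omega^c}\Gamma=L'\Gamma+R\Gamma-U,\qquad U:=(L'+R)_\Omega\Gamma .
\end{equation}
We bound $\tr(\overline MP)$ from both sides.

For small $\delta$, pairs in the same cube have $v_{ij}\le q$, so $M=W_0$ on such pairs outside $\Omega$. By \eqref{eq:count} and \eqref{eq:H}, each unit $i$ in a cube $Q$ satisfies
\[
\sum_{j\notin\Omega_i:\,x_j\in Q}M_{ij}\ge\frac cZ\sum_{l=2s+1}^{n_Q-1}l^{-\kappa}\ge c\,\delta^{1-\eta}\mu .
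\]
Deleting the columns in $J$ changes the trace by at most $C|J|\,\|M\|_1/k$. Thus
\begin{equation}\label{eq:low}
N^{-1}\tr(\overline MP)\ge\big(c\,\delta^{1-\eta}-Crs/n\big)\mu .
\end{equation}

For the upper bound, use Lemma~\ref{lem:hub} with $p=2$ and $F=\Omega_i$ in each row. Since $|\Omega_i|\le2s\le K-|\Omega_i|$,
\[
\|L'_\Omega\Gamma\|_F\le\|L'_{\Omega^c}(I_n-\Gamma)\|_F\le\|M(I_n-\Gamma)\|_F+\|R(I_n-\Gamma)\|_F .
\]
Moreover, $\|M(I_n-\Gamma)\|_F^2\le|J|\,\|M\|_1\|M\|_{\max}\le Cr\mu^2$. Hence
\[
\|U\|_F\le\Delta+C\sqrt r\,\mu,\qquad\Delta:=\|R_\Omega\|_F+\|R(I_n-\Gamma)\|_F .
\]
Each row of $U$ has at most $2s$ nonzero entries, so the Cauchy--Schwarz inequality gives
\[
\|UP\|_F^2=\sum_i\sum_Q\frac1{n_Q}\Big(\sum_{j:\,x_j\in Q}U_{ij}\Big)^2\le\frac{Cs}k\|U\|_F^2 .
\]
Let $\Pi$ be the orthogonal projection onto the column space of $L'$. By \eqref{eq:Mbar},
\begin{align*}
\tr(\overline MP)&=\tr(\Pi\overline MP)+\tr\big((I_n-\Pi)R\Gamma P\big)-\tr\big(P(I_n-\Pi)UP\big)\\
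&\le2r\|\overline M\|_2+N\|R\|_2+\sqrt N\,\|UP\|_F .
\end{align*}
Here $\|\overline M\|_2\le C\mu$, because $|\overline M_{ij}|\le|M_{ij}|$. Divide by $N$, use $r/N\le\delta$ and $Nk=n$, and combine with \eqref{eq:low}:
\[
\big(c\,\delta^{1-\eta}-C\delta-C\sqrt{rs/n}\big)\mu\le\|R\|_2+C\sqrt{s/n}\,\Delta .
\]
Fix $\delta$ and then $c_1$ so that the factor in parentheses is at least a positive constant. The bound $\Delta\le2\sqrt n\|R\|_2$ gives (b). The bound $\Delta\le\sqrt{2ns}\,\|R\|_{\max}+4\sqrt{rs}\,\|R\|_2$ gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:grav}}

Call a unit \emph{interior} if its distance to the boundary of $[0,m)^d$ is at least $m/\log n$, and \emph{deep} if that distance is at least $2m/\log n$. All but $O(n/\log n)$ units are deep. Let $\omega$ be the volume of the unit ball, and put $f_n=\|W_0\|_F$.

\begin{lemma}\label{lem:grav}
Under Assumption~\ref{as:grav}, $W_{0,ij}\asymp1/(v_{ij}\log n)$ for $i\ne j$. Every row of $W_0$ has Euclidean norm $\asymp1/\log n$, so $f_n\asymp\sqrt n/\log n$. Uniformly over interior $i$ and $u\in[0,1]$,
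\[
\frac{Z_i}{\log n}=\omega+o(1),\qquad\sum_{j:\,v_{ij}\le n^u}W_{0,ij}=u+o(1),\qquad\sum_{l\le n^u}|W_0|_{i,(l)}=u+o(1).
\]
\end{lemma}

\begin{proof}
The first claims follow from \eqref{eq:count}. For interior $i$ and $1\le z\le n/(\log n)^d$, counting cells gives $\#\{j:v_{ij}\le z\}=\omega z+O(z^{1-1/d})$. Summation by parts yields $\sum_{0<v_{ij}\le z}v_{ij}^{-1}=\omega\log z+O(1)$. By \eqref{eq:count}, the pairs with $v_{ij}>n/(\log n)^d$ add $O(\log\log n)$. This proves the first two limits. By \eqref{eq:count} again, the two sums in the display differ by $O(1/\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grav}]
\textbf{Part (a).} Suppose $a+b<1$. Proposition~\ref{prop:mid} with $k=\lfloor n/(r\log n)\rfloor$, together with Lemma~\ref{lem:grav}, gives $\mathcal E_1\ge1-a-b-o(1)$. Conversely, the matrix $M$ of Lemma~\ref{lem:split} vanishes for $v_{ij}\le c_2s$ and equals $W_0$ for $c_2s<v_{ij}\le q$. By part (iii) of that lemma, its other entries have absolute row sums $O(1/\log n)$. Hence $n^{-1}|M|_{1,1}\to1-a-b$. The case $a+b\ge1$ follows because $\mathcal E_1$ is nonincreasing in $r$ and $s$.

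\medskip\noindent\textbf{Part (b).} We may assume $a<1$. Fix $u\in(0,1-a)$ and an integer $K\ge1$. Write $A_n=L+S$ and $\bar\lambda=\sup_n\|A_n\|_\infty$. The matrix $A_n^p-S^p$ has rank at most $pr$, and $S^p$ has at most $s^p$ nonzero entries per row. Therefore
\[
\sum_{p=0}^KA_n^p\in\mathcal M(K^2r,s'),\qquad s'=(K+1)s^K=n^{o(1)} .
\]
This sum is within $\bar\lambda^{K+1}/(1-\bar\lambda)$ of $(I_n-A_n)^{-1}$ in $\|\cdot\|_\infty$.

View $W_0$ as the transition matrix of a random walk. A walk that starts at a deep unit and takes at most $K$ steps of length at most $n^{u/d}$ visits only interior units when $n$ is large. It ends among the $k=\lceil CK^dn^u\rceil$ units closest to its start. By Lemma~\ref{lem:grav}, a deep row of $W_0^p$ places weight at least $u^p-o(1)$ on these units, for $1\le p\le K$.

On the other hand, any $s'$ entries in a row of $W_0$ sum to at most $C\log(2s')/\log n=o(1)$. The same holds for $W_0^p$, whose rows are averages of rows of $W_0$. Since $B_0\ge\sum_{p=1}^K\lambda_0^pW_0^p$ entrywise, uniformly over deep $i$,
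\[
\sum_{l=s'+1}^k|B_0|_{i,(l)}\ge\sum_{p=1}^K(\lambda_0u)^p-o(1).
\]
Apply Proposition~\ref{prop:mid} to $B_0$, noting that $K^2rk\|B_0\|_1=o(n)$. The lower limit in the theorem is at least $\sum_{p=1}^K(\lambda_0u)^p-\bar\lambda^{K+1}/(1-\bar\lambda)$. Let $K\to\infty$ and $u\uparrow1-a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plug}}

\begin{lemma}\label{lem:IV}
Suppose Assumptions~\ref{as:grav} and~\ref{as:out} hold. Let $V$ be a function of $W$ with zero diagonal, $\|V\|_2=O_p(1)$ and $\|V-W_0\|_F=o_p(f_n)$. Then $\widehat\lambda(V)\to_p\lambda_0$.
\end{lemma}

\begin{proof}
Condition on $W$, and write $\langle y,y'\rangle=T^{-1}\sum_ty_t^\top y'_t$. For a fixed matrix $A$, Chebyshev's inequality gives $\langle X,AX\rangle=\tr A+O_p(\|A\|_F)$ and $\langle X,A\varepsilon\rangle=O_p(\|A\|_F)$. As $Y_t=B_0(X_t\beta_0+\varepsilon_t)$,
\begin{equation}\label{eq:quad}
\langle X,AY\rangle=\beta_0\tr(AB_0)+O_p(\|A\|_F).
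\end{equation}
Put $\psi=\langle X,VX\rangle/\langle X,X\rangle$, which is $O_p(f_n/n)$ because $\tr V=0$. Partialling out $X$ gives
\[
\widehat\lambda(V)-\lambda_0=\frac{\langle VX-\psi X,\ \lambda_0(W_0-V)Y+\varepsilon\rangle}{\langle VX-\psi X,\ VY\rangle}.
\]
Since $|\tr(AB_0)|\le C\sqrt n\|A\|_F$, the terms involving $\psi$ are $O_p(f_n^2/\sqrt n)$. By \eqref{eq:quad}, the rest of the numerator is $O_p(f_n\|V-W_0\|_F+f_n)=o_p(f_n^2)$. The denominator is $\beta_0\tr(W_0^\top W_0B_0)+o_p(f_n^2)$. This trace is at least $f_n^2$, because $W_0\ge0$ and $B_0\ge I_n$ entrywise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plug}]
Standard Gaussian bounds give $\|E\|_{\max}\le\frac52\sigma_n\sqrt{\log n}\le\frac56\tau_n$ and $\|E\|_2\le\frac52\sigma_n\sqrt n\le\frac56\nu_n$ with probability approaching one. We work on this event. Then $\widetilde S_{ij}=(W_{ij}-\tau_n)_+$, and
\begin{equation}\label{eq:soft}
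0\le W_{0,ij}-\widetilde S_{ij}\le\min\{W_{0,ij},2\tau_n\},\qquad\widetilde S_{ij}=0\ \text{ if }W_{0,ij}\le\tau_n/6 .
\end{equation}

\noindent\textbf{Part (a).} By \eqref{eq:soft}, $\|W-\widetilde S\|_2\le\|W_0\|_2+\|E\|_2\le\nu_n$ for large $n$. Hence $\widehat L=0$ and $\widehat W=\widetilde S$.

Let $k_n=C/(\tau_n\log n)=n^{b+o(1)}$, with $C$ so large that $\widetilde S_{ij}=0$ whenever $v_{ij}>k_n$. Each row has $O(k_n)$ other entries, on which the total shrinkage is $O(k_n\tau_n)=o(1)$. The row sums of $\widehat W$ are therefore
\[
w_i=\sum_{j:\,v_{ij}\le k_n}W_{0,ij}+o(1).
\]
By \eqref{eq:count} and Lemma~\ref{lem:grav}, $c\le w_i\le1$ for all $i$, and $w_i=b+o(1)$ uniformly over interior $i$. Thus $n^{-1}|\widehat W-W_0|_{1,1}=1-n^{-1}\sum_iw_i\to1-b$.

\medskip\noindent\textbf{Part (b).} By \eqref{eq:soft}, $\|\widehat W-W_0\|_F^2\le2\tau_nn=o(f_n^2)$. Also,
\[
\|b\overline W-\widehat W\|_F^2\le\frac C{(\log n)^2}\sum_i(b/w_i-1)^2=o(f_n^2).
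\]
Both $\widehat W$ and $b\overline W$ lie between $0$ and $CW_0$ entrywise, so Lemma~\ref{lem:IV} applies to each. Finally, $\widehat\lambda(\overline W)=b\,\widehat\lambda(b\overline W)$.

\medskip\noindent\textbf{Part (c).} For $\overline W$, use $\overline W\one=\one$ and part (b). For $\widehat W$, write $\widehat\lambda=\widehat\lambda(\widehat W)$ and $\widehat B=\widehat B(\widehat W)$. Then
\[
(1-b\widehat\lambda)\widehat B\one=\one+\widehat\lambda\widehat B(\widehat W\one-b\one).
\]
We have $\|\widehat B\|_1=O_p(1)$ because $0\le\widehat W\le W_0$, and $\sum_i|w_i-b|=o(n)$. Multiplying by $n^{-1}\one^\top$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pool}}

\begin{proof}
\textbf{Part (a), Step 1: the graph measures distance.}
Write $h=h_n$, $\tau=h/\log n$ and $\ell=h^{-1/d}\to\infty$. By Lemma~\ref{lem:grav}, there are constants $c_3,C_3$ such that $W_{0,ij}\ge2\tau$ if $0<D_{ij}\le2c_3\ell$, and $W_{0,ij}\le\tau/2$ if $D_{ij}>C_3\ell$. Call a pair \emph{short} if $D_{ij}\le C_3\ell$.

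With probability approaching one, $\|E\|_{\max}\le3\zeta_n/\log n\le\tau/2$, in which case only short pairs are joined. It therefore suffices to analyze the version of the algorithm that is allowed to join only short pairs. Its graph depends only on the errors of short pairs. Condition on these errors, and assume that they are at most $3\zeta_n/\log n$ in absolute value. All pairs within distance $2c_3\ell$ are then joined, and for large $n$,
\begin{equation}\label{eq:rho}
\frac{D_{ij}}{C_3\ell}\le\rho(i,j)\le\Big\lceil\frac{D_{ij}}{c_3\ell}\Big\rceil .
\end{equation}
For the upper bound, cut the segment from $x_i$ to $x_j$ into that many equal pieces, and replace each division point by the unit in its cell. Consecutive units are within $c_3\ell+2\sqrt d\le2c_3\ell$ of each other.

\medskip\noindent\textbf{Step 2: relative errors.}
Suppose first that $\rho(i,j)<1/h$. Then $\check W_{ij}=W_{ij}$, and \eqref{eq:rho} gives $v_{ij}\le Ch^{-d-1}$. Thus
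\[
|E_{ij}|\le3\zeta_n/\log n\le C\zeta_nh^{-d-1}W_{0,ij}.
\]
Suppose next that $\rho(i,j)\ge1/h$. Then $D_{ij}\asymp\ell\rho(i,j)\ge\ell/h$. By \eqref{eq:rho}, the set $N_{ij}$ lies within distance $ChD_{ij}$ of $x_i$. It contains all units within distance $c_3\ell\lfloor h\rho(i,j)\rfloor\ge chD_{ij}$, so $|N_{ij}|\ge ch^dv_{ij}$. The same holds for $N_{ji}$.

Every pair $(i',j')$ in the average has $D_{i'j'}=(1+O(h))D_{ij}$, and so it is not short. The averaged error is therefore conditionally Gaussian with mean zero and standard deviation at most $C\sigma_nh^{-d}/v_{ij}$. By a union bound, with probability approaching one, all these averaged errors are at most
\[
C\sigma_n\sqrt{\log n}\,h^{-d}/v_{ij}\le C\zeta_nh^{-d}W_{0,ij}
\]
in absolute value. Moreover, $W_{0,i'j'}=(1+O(h))(Z_i/Z_{i'})W_{0,ij}$. In both cases we conclude that, uniformly over $i\ne j$,
\[
\frac{\check W_{ij}}{W_{0,ij}}=\frac1{|N_{ij}|}\sum_{i'\in N_{ij}}\frac{Z_i}{Z_{i'}}+o(1).
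\]

\noindent\textbf{Step 3: conclusion.}
The right side is bounded above and away from zero. Call $(i,j)$ \emph{regular} if $i$ is deep and $D_{ij}\le m/\log n$. For a regular pair, all units in $N_{ij}$ are interior, so the right side is $1+o(1)$ by Lemma~\ref{lem:grav}. Regular pairs carry weight $1-o(1)$ in each deep row of $W_0$. Hence the row sums of $\check W$ are of order one, and they are $1+o(1)$ in deep rows.

It follows that $0\le W^\star\le CW_0$, and that $W^\star_{ij}/W_{0,ij}\to1$ uniformly over regular pairs. The other pairs contribute $o(n)$ to $|W_0|_{1,1}$ and $o(f_n^2)$ to $\|W_0\|_F^2$. Therefore
\[
|W^\star-W_0|_{1,1}=o_p(n),\qquad\|W^\star-W_0\|_F=o_p(f_n),\qquad\|W^\star\|_2=O_p(1).
\]
Lemma~\ref{lem:IV} gives $\widehat\lambda=\widehat\lambda(W^\star)\to_p\lambda_0$. Since $W^\star$ is row-stochastic, the resolvent identity yields
\[
|\widehat B(W^\star)-B_0|_{1,1}\le\|B_0\|_1\,|\widehat\lambda W^\star-\lambda_0W_0|_{1,1}\,\|\widehat B(W^\star)\|_\infty=o_p(n).
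\]

\medskip\noindent\textbf{Part (b).}
The zero matrix has loss one, so only the lower bound needs proof. Let $z_1,\dots,z_n$ be the centers of the unit cells, and set $x_i=z_{\pi(i)}$ for a uniformly random permutation $\pi$.

We may assume that $\widetilde W$ is nonnegative, with zero diagonal and row sums at most two. Indeed, setting negative and diagonal entries to zero does not increase the loss. Neither does replacing a row whose sum exceeds two by a zero row. Fix $u\in(0,1)$ and define
\[
\Phi(\pi,W)=\sum_{i\ne j}\widetilde W_{ij}\,\mathbb I\{\|z_{\pi(i)}-z_{\pi(j)}\|_2^d\le n^u\}.
\]
By Lemma~\ref{lem:grav}, $|\widetilde W-W_0|_{1,1}\ge nu-o(n)-\Phi$. It suffices to show that $\E\Phi=o(n)$ and then let $u\uparrow1$.

Let $\mathbb P$ be the joint law of $(\pi,W)$. Let $\mathbb Q$ be the law under which $\pi$ is uniform and $W=E$ is independent of $\pi$. The Kullback--Leibler divergence of $\mathbb P$ from $\mathbb Q$ is $f_n^2/(2\sigma_n^2)\le Cn\log n/\zeta_n^2$. For $\gamma>0$, the variational inequality for this divergence gives
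\begin{equation}\label{eq:DV}
\gamma\,\E_{\mathbb P}\Phi\le Cn\log n/\zeta_n^2+\log\E_{\mathbb Q}e^{\gamma\Phi}.
\end{equation}

To bound the last term, fix $W$ and increase off-diagonal entries of $\widetilde W$ until each row sums to two. This can only increase $\Phi$. Now $\widetilde W/2$ is an average of adjacency matrices of maps $\phi$ with $\phi(i)\ne i$ for all $i$. By Jensen's inequality, it is enough to bound $\E\exp(2\gamma\sum_i\chi_i)$ for each such map, where
\[
\chi_i=\mathbb I\{\|z_{\pi(i)}-z_{\pi(\phi(i))}\|_2^d\le n^u\}.
\]
At the cost of a factor $n^n/n!\le e^n$, we may replace the permutation by independent uniform draws $\pi(1),\dots,\pi(n)$.

Any ball of radius $n^{u/d}$ contains at most a fraction $p=Cn^{u-1}$ of the centers, and $p<1$ for large $n$. For a set $I$ of units, the edges $\{i,\phi(i)\}$, $i\in I$, cover at least $|I|$ vertices. They therefore contain a forest with at least $|I|/2$ edges. Integrating out its leaves one at a time gives $\E\prod_{i\in I}\chi_i\le p^{|I|/2}$. Take $\gamma=\frac14\log(1/p)\asymp\log n$. Expanding the product over $i$,
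\[
\E\prod_{i=1}^n\big(1+(e^{2\gamma}-1)\chi_i\big)\le(1+e^{2\gamma}\sqrt p)^n=2^n .
\]
Thus $\E_{\mathbb Q}e^{\gamma\Phi}\le(2e)^n$, and \eqref{eq:DV} gives $n^{-1}\E_{\mathbb P}\Phi=O(\zeta_n^{-2}+1/\log n)\to0$.
\end{proof}

\end{document}
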